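\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\Real}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}

\title{A short proof of synchronization of homogeneous\\
nonlinear agents over switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a synchronization
theorem of Casadei, Marconi and Isidori. The agents are identical, are
in prime form with a globally Lipschitz nonlinearity, and are
input-to-state stable relative to a compact invariant set. They are
coupled by high-gain output feedback over a network that switches among
finitely many directed graphs. Disconnected intervals have bounded
length, and connected intervals obey an average dwell-time condition.
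The proof rests on an eigenvalue computation, Gronwall's inequality and
a count of the switches. It also shows that the average dwell time need
not be large: any positive value suffices if the gain is chosen
accordingly.
\end{abstract}

\section{Introduction}

Whether networked systems reach consensus depends on how well, and how
often, their communication graph is connected. For nonlinear agents
that exchange only their outputs, a high-gain design for fixed
connected graphs was given in \cite{IMC}. Casadei, Marconi and Isidori
\cite[Proposition~2]{CMI} proved that the same design tolerates
switching within a finite family of graphs, if disconnections have
bounded duration and the connected intervals are long enough on
average. Their proof passes to Jordan coordinates that depend on the
graph, splits the error into two subsystems, imports a weighted
Lyapunov inequality from \cite{IMC}, estimates the jumps caused by the
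changes of coordinates, and ends with a hybrid system containing a
clock. A later journal paper \cite{CIM}, of which we have consulted
only the abstract, also proceeds by Lyapunov analysis.

Among related contributions, \cite{HM} introduced average dwell time,
and \cite{Zhai} applied it to linear systems with stable and unstable
modes by multiplying exponential bounds. The closest argument to ours
that we know is in \cite[Lemma~3]{Meng}, for linear agents with a
leader. It uses a high gain and one Lyapunov function per graph,
estimates connected and disconnected graphs separately, and requires
the ratio of connected to disconnected time to exceed a threshold. For
linear systems over graphs that are always connected, a large gain is
known to accommodate any positive dwell time \cite{Yang} or average
dwell time \cite{Wang}.

Here we prove the theorem of \cite{CMI}, under its original
assumptions, without constructing a Lyapunov function for the network.
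We use one set of error coordinates for all graphs and multiply
exponential bounds as in \cite{HM,Zhai}. What shortens the argument is
that, after the high-gain scaling, the error matrix has no eigenvalue
with positive real part \emph{even when the graph is disconnected}. A
single estimate then covers all graphs, and no threshold on the dwell
time has to be computed.

The remaining ingredients are classical. The scaling is that of
high-gain observers \cite{GHO}, used for this problem in \cite{IMC}.
The reduction to Laplacian eigenvalues is from \cite{FM}, the Riccati
computation is the usual gain-margin argument (see \cite{Tuna}), and
the final step is the cascade argument of \cite{Sontag}. All of these
are carried out below.

\section{Basic facts and problem statement}

There are $N\ge2$ agents and finitely many communication topologies,
indexed by $p$. Topology $p$ has weights $a^p_{kj}\ge0$, with
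$a^p_{kk}=0$, and has an edge from $j$ to $k$ exactly when
$a^p_{kj}>0$. It is \emph{connected} if some node, called a root, has a
directed path to every other node. Its Laplacian $L_p$ is defined by
\[
 (L_p\xi)_k=\sum_{j=1}^N a^p_{kj}(\xi_k-\xi_j),\qquad \xi\in\Real^N .
\]
Let $\mathbf 1$ denote a vector of ones and let
$R=(\,-\mathbf 1\;\; I_{N-1}\,)$, so that
$R\xi=\col(\xi_2-\xi_1,\dots,\xi_N-\xi_1)$. Let $\bar L_p$ consist of
the last $N-1$ columns of $RL_p$. Since $L_p\mathbf 1=0$,
\begin{equation}\label{RL}
 RL_p=\bar L_pR .
\end{equation}
The following fact is standard (see \cite{RB}).

\begin{proposition}\label{lap}
Every eigenvalue of $\bar L_p$ is an eigenvalue of $L_p$. If topology
$p$ is connected, then $\bar L_p$ is nonsingular.
\end{proposition}

\begin{proof}
As $R$ is onto, (\ref{RL}) turns a left eigenvector $v^*$ of $\bar L_p$
into a left eigenvector $v^*R$ of $L_p$ with the same eigenvalue.

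Now let $p$ be connected and $\bar L_pR\xi=0$ with $\xi\in\Real^N$. By
(\ref{RL}), all entries of $L_p\xi$ are equal. They are nonnegative
where $\xi$ is maximal and nonpositive where $\xi$ is minimal, so
$L_p\xi=0$. Hence, if $\xi$ is maximal at $k$, it is maximal at every
$j$ with $a^p_{kj}>0$. Following a path backwards, $\xi$ is maximal at
the root. Likewise it is minimal there, so $R\xi=0$.
\end{proof}

The agents are
\begin{equation}\label{agents}
 \dot w_k=s(w_k)+u_k,\qquad y_k=Cw_k,
\end{equation}
with $w_k,u_k\in\Real^d$ and $y_k\in\Real$. While topology $p$ is
active, they apply
\begin{equation}\label{control}
 u_k=K\sum_{j=1}^N a^p_{kj}(y_j-y_k).
\end{equation}
The task is to choose $K\in\Real^d$ so that the agents synchronize.

The topology is constant on each interval $[t_{i-1},t_i)$, where
$0=t_0\le t_1\le\cdots$, and we write $\Delta T_i=t_i-t_{i-1}$. As in
\cite{CMI}, empty intervals are inserted where needed so that the
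network is connected during the odd intervals and disconnected during
the even ones.

Norms are Euclidean or the induced ones, $\|\cdot\|_X$ is the distance
from a set $X$, and $\otimes$ is the Kronecker product.

\section{Main assumptions}\label{secass}

The hypotheses are those of \cite{CMI}. The agents are in prime form:
\[
 s(w)=Sw+B\phi(w),
\]
where $S$ has ones on the superdiagonal and zeros elsewhere,
$B=(0\,\cdots\,0\;1)^T$ and $C=(1\;0\,\cdots\,0)$. The function $\phi$
is globally Lipschitz with constant $\bar\phi$.\footnote{In \cite{CMI}
$\phi$ is called globally Lipschitz, and the proof uses this property,
but the inequality printed is $|\phi(w)|\le\bar\phi$. That is a
misprint. A bounded $\phi$ contradicts Assumption~\ref{a1}, because a
large constant input would make the last component of $w$ unbounded.}

\begin{assumption}\label{a1}
There are a compact set $W\subset\Real^d$, invariant for $\dot w=s(w)$,
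and functions $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ such that
the solutions of $\dot w=s(w)+u$ satisfy
\[
 \|w(t)\|_W\le\max\Big\{\beta(\|w(0)\|_W,t),\;
 \gamma\big(\sup_{[0,t)}\|u\|\big)\Big\}.
\]
\end{assumption}

\begin{assumption}\label{a2}
For some $\mu>0$, every nonzero eigenvalue $\lambda$ of every $L_p$
satisfies $\re\lambda\ge\mu$.
\end{assumption}

\begin{assumption}\label{a3}
For some $T_0>0$, we have $\Delta T_i\le T_0$ for every even $i$.
\end{assumption}

Finally, the connected intervals obey an average dwell-time condition
with parameters $\tau>0$ and $n_0\ge1$: for every odd $i$ and every
$n\ge0$,
\begin{equation}\label{adt}
 \Delta T_i+\Delta T_{i+2}+\dots+\Delta T_{i+2n}\ge\tau(n-n_0).
\end{equation}
This forces $t_i\to\infty$. Since the closed-loop vector fields are
globally Lipschitz, solutions are unique and exist for all $t\ge0$.

\section{Main result}

The gain is the one used in \cite{IMC,CMI}:
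\begin{equation}\label{gain}
 K=D_gPC^T,\qquad D_g=\operatorname{diag}(g,g^2,\dots,g^d).
\end{equation}
Here $P$ is the symmetric positive definite solution of
\begin{equation}\label{ric}
 SP+PS^T-2\mu PC^TCP+aI=0
\end{equation}
for a fixed $a>0$. It exists because $(S,C)$ is observable. Put
$\mathbf w=\col(w_1,\dots,w_N)$ and
\[
 \mathbf W=\{\col(w,\dots,w):w\in W\}.
\]
This set is compact. It is invariant because all inputs vanish on it.

\begin{proposition}\label{main}
Consider the network (\ref{agents}), (\ref{control}), (\ref{gain}), with
agents as in Section~\ref{secass}, under
Assumptions~\ref{a1}--\ref{a3}. For every $\tau^\star>0$ there is a
$g^\star$ such that $\mathbf W$ is globally asymptotically stable
whenever $g\ge g^\star$ and (\ref{adt}) holds with some
$\tau\ge\tau^\star$ and some $n_0\ge1$.
\end{proposition}

The theorem of \cite{CMI} asserts this for \emph{some} $\tau^\star$, and
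is therefore a special case.

\begin{proof}
\emph{1) Error dynamics.} Let $g\ge1$, and set
$\zeta_k=D_g^{-1}(w_k-w_1)$ and
\[
 \zeta=\col(\zeta_2,\dots,\zeta_N)=(R\otimes D_g^{-1})\mathbf w .
\]
This definition does not involve the topology, so $\zeta$ is continuous
in time. The closed loop is
\[
 \dot{\mathbf w}=(I\otimes S-L_p\otimes D_gPC^TC)\mathbf w
 +\col_k\big(B\phi(w_k)\big).
\]
From (\ref{RL}), $D_g^{-1}SD_g=gS$ and $CD_g=gC$, we get
\begin{equation}\label{err}
 \dot\zeta=gH_p\zeta+f,\qquad H_p=I\otimes S-\bar L_p\otimes PC^TC,
\end{equation}
where $f$ has blocks $f_k=g^{-d}B(\phi(w_k)-\phi(w_1))$. Since
$\|w_k-w_1\|\le g^d\|\zeta_k\|$, we have $\|f\|\le\bar\phi\|\zeta\|$.

\smallskip
\emph{2) Eigenvalues.} Triangularizing $\bar L_p$ over $\mathbb C$ makes
$H_p$ block triangular, with diagonal blocks $S-\lambda PC^TC$, where
$\lambda$ runs over the eigenvalues of $\bar L_p$. If $\lambda=0$, the
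block is the nilpotent matrix $S$. By Proposition~\ref{lap}, this does
not occur for a connected topology. If $\lambda\ne0$, then
$\re\lambda\ge\mu$ by Proposition~\ref{lap} and Assumption~\ref{a2}. In
that case, let $v^*(S-\lambda PC^TC)=zv^*$ with $v\ne0$. Multiplying by
$Pv$, taking real parts and using (\ref{ric}) gives
\[
 2(\re z)\,v^*Pv=-a\|v\|^2-2(\re\lambda-\mu)|CPv|^2<0 .
\]
There are finitely many topologies. Hence, for some $\alpha>0$, the
eigenvalues of $H_p$ have real part at most $-\alpha$ if $p$ is
connected, and at most $0$ otherwise.

\smallskip
\emph{3) Counting switches.} Let $t\in[t_{m-1},t_m)$, and let $\theta$
be the time in $[0,t]$ during which the network is connected. By time
$t$, $\lfloor m/2\rfloor$ odd intervals have been completed. So
(\ref{adt}) gives $\theta\ge\tau(\lfloor m/2\rfloor-1-n_0)$, whence
$m\le2\theta/\tau^\star+2n_0+3$. Assumption~\ref{a3} gives
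$t\le\theta+mT_0$. Together,
\begin{equation}\label{count}
 m+t\le\kappa\theta+b,
\end{equation}
with $\kappa=1+2(1+T_0)/\tau^\star$ and $b=(1+T_0)(2n_0+3)$.

\smallskip
\emph{4) Decay of the error.} Put $\varepsilon=\alpha/(3\kappa)$. Let
$\eta_p=\varepsilon-\alpha$ if $p$ is connected, and
$\eta_p=\varepsilon$ otherwise. By step 2, all eigenvalues of $H_p$ have
real part less than $\eta_p$. So there is an $M\ge1$, independent of
$g$, such that $\|e^{hH_p}\|\le Me^{\eta_ph}$ for all $p$ and all
$h\ge0$. Take
\[
 g\ge g^\star:=\max\{1,\;M\bar\phi/\varepsilon,\;(\ln M)/\varepsilon\}.
\]
Suppose topology $p$ is active on the $i$-th interval. For
$0\le h\le\Delta T_i$, variation of constants in (\ref{err}) shows that
$\psi(h)=e^{-g\eta_ph}\|\zeta(t_{i-1}+h)\|$ satisfies
$\psi(h)\le M\psi(0)+M\bar\phi\int_0^h\psi$. By Gronwall's inequality,
\[
 \|\zeta(t_{i-1}+h)\|\le Me^{(g\eta_p+M\bar\phi)h}\|\zeta(t_{i-1})\| .
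\]
Multiply these bounds over the first $m$ intervals, stopping at $t$.
The choice of $g^\star$ and then (\ref{count}) give
\begin{align}
 \|\zeta(t)\|
 &\le M^me^{(g\varepsilon+M\bar\phi)t-g\alpha\theta}\|\zeta(0)\|
   \nonumber\\
 &\le e^{g\varepsilon(m+2t-3\kappa\theta)}\|\zeta(0)\| \nonumber\\
 &\le e^{g\varepsilon(3b-t)}\|\zeta(0)\| . \label{decay}
\end{align}

\smallskip
\emph{5) Stability of $\mathbf W$.} Let
$r=\|\mathbf w(0)\|_{\mathbf W}$. Then $\|w_1(0)\|_W\le r$ and
$\|w_k(0)-w_1(0)\|\le2r$. By (\ref{decay}) and (\ref{control}), there is
a constant $c$, independent of the initial state, such that
\[
 \max_k\|w_k(t)-w_1(t)\|+\|u_1(t)\|\le cre^{-g\varepsilon t}.
\]
Apply Assumption~\ref{a1} to agent 1, first on $[0,t/2]$ and then on
$[t/2,t]$. With $\rho(r)=\max\{\beta(r,0),\gamma(cr)\}$, this yields
\[
 \|w_1(t)\|_W\le\max\big\{\beta(\rho(r),t/2),\;
 \gamma(cre^{-g\varepsilon t/2})\big\}.
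\]
Finally,
\[
 \|\mathbf w\|_{\mathbf W}\le
 \sqrt N\big(\|w_1\|_W+\max_k\|w_k-w_1\|\big).
\]
Thus $\|\mathbf w(t)\|_{\mathbf W}$ is bounded by a
class-$\mathcal{KL}$ function of $(r,t)$, which is global asymptotic
stability.
\end{proof}

The threshold $g^\star$ does not depend on $n_0$. For fixed $g$ and
$n_0$, the $\mathcal{KL}$ bound is the same for all admissible switching
sequences. It can also be taken uniform in the initial time, because the
part of a sequence that follows any given instant satisfies
Assumption~\ref{a3}, and satisfies (\ref{adt}) with $n_0+1$ in place of
$n_0$. Output consensus follows from (\ref{decay}): each $y_k-y_1$ tends
to zero at the exponential rate $g\varepsilon$, uniformly on bounded
sets of initial states.

\section{Conclusions}

We have reproved the synchronization theorem of \cite{CMI} by estimating
the scaled differences between agents directly. In these coordinates,
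disconnected topologies cause no exponential growth in the linear part.
A large gain therefore lets the decay during connected intervals absorb
the nonlinearity, the switches and the disconnections in one inequality.
Under the assumptions of \cite{CMI}, this gives the result for every
positive average dwell time, with a gain threshold that depends on that
dwell time.

\begin{thebibliography}{99}

\bibitem{CMI} G. Casadei, L. Marconi, and A. Isidori, ``About
synchronization of homogeneous nonlinear agents over switching
networks,'' arXiv:1409.4234, 2014.

\bibitem{IMC} A. Isidori, L. Marconi, and G. Casadei, ``Robust output
synchronization of a network of heterogeneous nonlinear agents via
nonlinear regulation theory,'' \emph{IEEE Trans. Automat. Contr.},
vol.~59, 2014.

\bibitem{CIM} G. Casadei, A. Isidori, and L. Marconi, ``About
disconnected topologies and synchronization of homogeneous nonlinear
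agents over switching networks,'' \emph{Int. J. Robust Nonlinear
Control}, 2018.

\bibitem{HM} J. P. Hespanha and A. S. Morse, ``Stability of switched
systems with average dwell-time,'' \emph{Proc. 38th IEEE Conf. Decision
and Control}, pp.~2655--2660, 1999.

\bibitem{Zhai} G. Zhai, B. Hu, K. Yasuda, and A. N. Michel, ``Stability
analysis of switched systems with stable and unstable subsystems: an
average dwell time approach,'' \emph{Int. J. Systems Science}, vol.~32,
2001.

\bibitem{Meng} Z. Meng, T. Yang, D. V. Dimarogonas, and K. H. Johansson,
``Coordinated output regulation of heterogeneous linear systems under
switching topologies,'' arXiv:1402.2583, 2014.

\bibitem{Yang} T. Yang, H. F. Grip, A. Saberi, M. Zhang, and A. A.
Stoorvogel, ``Synchronization in time-varying networks of
non-introspective agents without exchange of controller states,''
\emph{Proc. American Control Conf.}, 2014.

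\bibitem{Wang} L. Wang, J. Liu, and A. S. Morse, ``A distributed
observer for a continuous-time linear system with time-varying
network,'' arXiv:2003.02134, 2020.

\bibitem{GHO} J. P. Gauthier, H. Hammouri, and S. Othman, ``A simple
observer for nonlinear systems: applications to bioreactors,''
\emph{IEEE Trans. Automat. Contr.}, vol.~37, 1992.

\bibitem{FM} J. A. Fax and R. M. Murray, ``Information flow and
cooperative control of vehicle formations,'' \emph{IEEE Trans. Automat.
Contr.}, vol.~49, 2004.

\bibitem{Tuna} S. E. Tuna, ``LQR-based coupling gain for synchronization
of linear systems,'' arXiv:0801.3390, 2008.

\bibitem{Sontag} E. D. Sontag, ``Smooth stabilization implies coprime
factorization,'' \emph{IEEE Trans. Automat. Contr.}, vol.~34, 1989.

\bibitem{RB} W. Ren and R. W. Beard, ``Consensus seeking in multiagent
systems under dynamically changing interaction topologies,'' \emph{IEEE
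Trans. Automat. Contr.}, vol.~50, 2005.

\end{thebibliography}
\end{document}
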